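# Minimax Optimality of Data-Dependent Random Projection for Least Square Regressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The projection D²RP of Sturges, Yang, Shafaei and Lan maps $n$ instances into the row space of a $k$-row Gaussian sketch of the data matrix $X$. We determine its worst-case excess risk for least square regression, including the leading constant. For every data set and every $r\le k-5$, the mean empirical excess risk under squared loss is at most $\|\beta_*\|^2\|X-X_r\|^2/(4n(k-r-4))$, where $\beta_*$ is the unprojected solution and $X_r$ is the best rank-$r$ approximation. No projection chosen without the labels can guarantee a denominator larger than $4n(k-r)$. At $r=0$, PCA and oblivious Gaussian projection each lose at least a factor of four asymptotically. We also bound the expected excess risk of the unregularized model with clipped predictions. The instances need only a finite second moment, no logarithmic factor appears, and the optimal constant $1/4$ persists.**

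***Index Terms*—random projection, least square regression, minimax risk, generalization**

## I. Introduction

Random projection (RP) speeds up regression by replacing the features with $k$ random combinations of them. For projections drawn independently of the data, the loss of accuracy is of order $1/k$ [2], [3].

Drawing the projection from the row space of the data lets it adapt to the spectrum [4], [5], [6]. Sturges et al. [1] study such a method, D²RP, for ordinary least squares. Their main theorem gives an $O(e^{-k/n})$ empirical excess risk under unsquared loss, with probability $0.9$. They leave squared loss and expected excess risk open.

Since $e^{-k/n}\ge1/e$ whenever $k\le n$, that factor says little about the value of additional dimensions. Randomized low-rank approximation gives better rates, with loose constants [5], [7]. Constants matter here, because RP, PCA and D²RP all have worst-case error of order $1/k$ relative to $\|X\|^2\|\beta_*\|^2/n$.

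This paper shows that D²RP is minimax optimal up to four dimensions. In the worst case, D²RP with $k+4$ dimensions does at least as well as every label-free projection with $k$ dimensions, however costly that projection is to compute. This holds for all target ranks $r<k$ at once. To match the guarantee at $r=0$, PCA and Gaussian RP need about four times as many dimensions.

We then show that the constant $1/4$ also governs the risk on new data. The obstacle is that the projected space depends on the sample. We overcome it by placing that space inside a slightly larger one that treats training and test points symmetrically. Finally, we apply the results to kernel and ensemble regression.

## II. Optimal Risk of D²RP for Least Square Regression

Let $X=[x_1,\dots,x_n]^T\in\mathbb R^{n\times p}$ have labels $Y\in\mathbb R^n$. D²RP draws $W\in\mathbb R^{k\times n}$ with i.i.d. $N(0,1/k)$ entries, sets $R=(WX)^T$, and regresses $Y$ on $XR$.

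We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $K=XX^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and let $v_j$ be the right singular vectors of $X$. Put
$$\tau_r=\sum_{j>r}\lambda_j=\|X-X_r\|^2 .$$
The matrix $G=\sqrt k\,W^T$ is standard Gaussian. Let $P$ be the orthogonal projector onto $\mathrm{col}(XR)=\mathrm{col}(KG)$, and define
$$\rho(\beta)=\|(I-P)X\beta\|^2 .$$
The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$.

### A. Training Data in the Projected Space

We compare the residual with a ridge residual. Since $2t\lambda\le\lambda^2+t^2$, every $t>0$ satisfies
$$t^2\beta^TX^T(K^2+t^2I)^{-1}X\beta\le\frac t2\|\beta\|^2, \tag{1}$$
$$\mathrm{df}(t):=\sum_j\frac{\lambda_j^2}{\lambda_j^2+t^2}\le r+\frac{\tau_r}{2t}. \tag{2}$$

For a matrix $A$ with $n$ columns, let
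$$D_k(A)=\min\{\|AGw\|^2: w\in\mathbb R^k,\ w_1=1\}.$$
This is the squared distance from the first column of $AG$ to the span of the others. By rotation invariance, its law depends only on the singular values of $A$, and it increases stochastically in each of them. For $k\ge3$, set $t_k=t_k(K)=(\mathbb ED_k(K)/(k-2))^{1/2}$.

**Lemma II.1.** *For $k\ge3$ and every positive $t\ge t_k$,*
$$\mathbb E(I-P)\preceq t^2(K^2+t^2I)^{-1}. \tag{3}$$
*Moreover, for $0\le r\le k-5$,*
$$t_k\le\frac{\tau_r}{2(k-r-4)}. \tag{4}$$

*Proof.* Fix $b\in\mathbb R^n$ and $v\ne0$. Let $u=v/\|v\|$ and $\Pi=I-uu^T$. The vector $G^Tu$ is independent of $\Pi G$, and its length $\chi$ satisfies $\mathbb E\chi^{-2}=1/(k-2)$.

Rotate $\mathbb R^k$ so that $G^Tu=\chi e_1$. The columns of $G$ become $\chi u+\Pi g_1,\Pi g_2,\dots,\Pi g_k$, where the $g_i$ are standard Gaussian and independent of each other and of $\chi$. Let $P'$ project onto the span of $K\Pi g_2,\dots,K\Pi g_k$. Then
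$$\|(I-P)b\|^2\le\Big\|(I-P')\Big(b-Kv-\frac{\|v\|}{\chi}K\Pi g_1\Big)\Big\|^2 .$$
The cross term has mean zero, and the singular values of $K\Pi$ are at most those of $K$. Hence
$$\mathbb E\|(I-P)b\|^2\le\|b-Kv\|^2+\|v\|^2\frac{\mathbb ED_k(K\Pi)}{k-2}\le\|b-Kv\|^2+t^2\|v\|^2 .$$
The infimum over $v$ is $t^2b^T(K^2+t^2I)^{-1}b$, which proves (3).

By (1) and (3), $\mathbb E\rho(v_j)\le t_k/2$. This gives the recursion
$$(k-1)t_{k+1}^2=\mathbb E\|(I-P)K\|^2=\sum_j\lambda_j\,\mathbb E\rho(v_j)\le\frac{\tau_0t_k}2 .$$
Starting from $t_3\le\|K\|\le\tau_0$, we get $t_4\le\tau_0/2$ and $t_5\le\tau_0/2$. For $k\ge5$ we have $(k-1)(k-4)\ge(k-3)^2$, so induction proves (4) for $r=0$.

Now let $r>0$. If $\tau_r=0$, then $D_k(K)=0$ almost surely. Otherwise take $K$ diagonal, and let $K'$ be $K$ with its first $r$ eigenvalues set to zero. The null space of the first $r$ rows of $G$ is a uniform $(k-r)$-dimensional subspace, independent of the other rows. Let $a$ be the projection of $e_1$ onto it.

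Restrict $w$ to this subspace, and use an orthonormal basis beginning with $a/\|a\|$. This bounds $D_k(K)$ by $\|a\|^{-2}$ times an independent copy of $D_{k-r}(K')$. Since $\|a\|^2\sim\mathrm{Beta}(\frac{k-r}2,\frac r2)$, we have $\mathbb E\|a\|^{-2}=(k-2)/(k-r-2)$. Thus $t_k(K)\le t_{k-r}(K')$, and (4) follows from the case $r=0$. □

For a deviation bound, define
$$k_\delta=\big(\sqrt k-2-\sqrt{2\ln(1/\delta)}\big)_+^2,\qquad 0<\delta<1 .$$

**Lemma II.2.** *Let $t>0$ satisfy $0<\mathrm{df}(t)\le k_\delta$. For each $\beta$, with probability at least $1-\delta$, we have $\rho(\beta)\le t\|\beta\|^2/2$.*

*Proof.* Write $b=X\beta$, $H=K^2+t^2I$ and $v=(I-P)b$. Then $G^TKv=0$ and $\|v\|^2=v^Tb=\rho(\beta)$. Expanding the square gives
$$\|H^{1/2}(v-t^2H^{-1}b)\|^2=\|Kv\|^2-t^2\big(\rho(\beta)-t^2b^TH^{-1}b\big).$$
Suppose $\rho(\beta)>t\|\beta\|^2/2$. By (1), the left side is smaller than $\|Kv\|^2$. Therefore $Kv/\|Kv\|$ lies in $\ker G^T$ and in the deterministic set
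$$S=\{z=cKH^{-1}b+KH^{-1/2}y:\ c\in\mathbb R,\ \|y\|\le1,\ \|z\|=1\}.$$
Let $\Pi$ project onto the orthogonal complement of $KH^{-1}b$. For $z\in S$,
$$g^Tz\le\|(I-\Pi)g\|+\|H^{-1/2}K\Pi g\|.$$
So the Gaussian width $w(S)=\mathbb E\sup_{z\in S}g^Tz$ is at most $1+\sqrt{\mathrm{df}(t)}$.

Gordon's theorem [8], [9, Proposition 3.3] states that, for a set $S$ of unit vectors,
$$\inf_{z\in S}\|G^Tz\|\ge\sqrt{k-1}-w(S)-u$$
with probability at least $1-e^{-u^2/2}$. For $u=\sqrt{2\ln(1/\delta)}$ the right side is positive, so on this event $S$ misses $\ker G^T$. □

### B. Empirical Excess Risk in the Projected Space

As in [1], let $\widehat L(\beta)=\|X\beta-Y\|/\sqrt n$ and $\widehat L_R(\tilde\beta)=\|XR\tilde\beta-Y\|/\sqrt n$. Let $\beta_*$ and $\tilde\beta_*$ be their minimum-norm minimizers. By Pythagoras' theorem, the empirical excess risk under squared loss is
$$\Delta:=\widehat L_R(\tilde\beta_*)^2-\widehat L(\beta_*)^2=\rho(\beta_*)/n .$$
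The unsquared excess risk of [1] is at most $\sqrt\Delta$. Our first main result is the following.

**Theorem II.3.** *For any training data $(X,Y)$ and any $0\le r\le k-5$,*
$$\mathbb E\Delta\le\frac{\|\beta_*\|^2\,\|X-X_r\|^2}{4n\,(k-r-4)}. \tag{5}$$
*For any $0\le r<k_\delta$, with probability at least $1-\delta$,*
$$\Delta\le\frac{\|\beta_*\|^2\,\|X-X_r\|^2}{4n\,(k_\delta-r)}. \tag{6}$$
*Both bounds also hold for $\rho(\beta)/n$, with any fixed $\beta$ in place of $\beta_*$.*

*Proof.* If $\tau_r=0$, then $\mathrm{col}(KG)=\mathrm{col}(X)$ almost surely and $\rho=0$. Otherwise, (5) follows from (1), (3) and (4). For (6), take $t=\tau_r/(2(k_\delta-r))$. Then $\mathrm{df}(t)\le k_\delta$ by (2), and Lemma II.2 applies. □

Call a method *label-free* if it draws $R\in\mathbb R^{p\times k}$ from a distribution that depends only on $X$. Its worst-case ratio is
$$\kappa_r=\sup\frac{n\,\mathbb E\Delta}{\|\beta_*\|^2\|X-X_r\|^2},$$
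where the supremum runs over data sets of all sizes with a nonzero denominator.

**Theorem II.4.** *For $0\le r<k$, every label-free method has $\kappa_r\ge\frac1{4(k-r)}$. Projection onto the top $k$ right singular vectors (PCA) has $\kappa_0\ge\frac1{k+1}$. Oblivious Gaussian projection has $\kappa_0\ge\frac1{(\sqrt k+1)^2}$.*

*Proof.* Let $X$ be diagonal of size $2k-r$, with $r$ entries $\sqrt\Lambda\ge1$ and $2(k-r)$ entries equal to one. Then $\tau_r=2(k-r)$. For the labels $Y=Xe_j$ we have $n\mathbb E\Delta=\lambda_j(1-\mathbb EP_{jj})$, where $P$ projects onto $\mathrm{col}(XR)$. The law of $P$ does not depend on $j$, and $\mathrm{tr}(I-P)\ge k-r$. Hence
$$\max_j\lambda_j(1-\mathbb EP_{jj})\ge\frac{k-r}{r/\Lambda+2(k-r)}.$$
Letting $\Lambda\to\infty$ proves the first claim.

For PCA, take $X=\mathrm{diag}(1,\dots,1,1-\eta)$ of size $k+1$ and $Y=Xe_{k+1}$, and let $\eta\downarrow0$.

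For Gaussian projection, take $X=\mathrm{diag}(\sqrt\Lambda,I_m)$ and $Y=Xe_1$. Let $\gamma^T$ be the first row of $R$, and let $R'$ hold the other rows. By Jensen's inequality and the inverse Wishart mean,
$$n\mathbb E\Delta=\mathbb E\frac{\Lambda}{1+\Lambda\gamma^T(R'^TR')^{-1}\gamma}\ge\frac{\Lambda}{1+\Lambda k/(m-k-1)} .$$
Set $\Lambda=m/\sqrt k$, divide by $\tau_0=\Lambda+m$, and let $m\to\infty$. □

Thus the ratio of D²RP and the minimax ratio both lie in
$$\Big[\frac1{4(k-r)},\ \frac1{4(k-r-4)}\Big]$$
for all $r\le k-5$. The examples show why the two standard methods fall short. PCA discards a fixed direction, which the labels may occupy. Oblivious projection spends too many dimensions on weak directions.

### C. Test Data in the Projected Space

Now let $x,x_1,x_2,\dots$ be i.i.d., and assume $k\le n$. The projected models form the random space
$$F=\Big\{z\mapsto\sum_{i\le n}\alpha_i\,x_i^Tz:\ \alpha\in\mathrm{col}(G)\Big\}.$$
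Bounds for a fixed linear class do not apply directly to $F$. The next lemma restores symmetry at the price of one dimension per test point.

**Lemma II.5.** *Let $m=n+j$. Without changing the joint law of $(x_1,\dots,x_m,F)$, one can construct a random subspace $V\subseteq\mathbb R^m$ of dimension at most $k+j$ such that:*

1. *$(f(x_1),\dots,f(x_m))\in V$ for all $f\in F$;*
2. *the law of $(x_1,\dots,x_m,V)$ is invariant under simultaneous permutations of the points and the coordinates.*

*Proof.* Draw a uniform $(k+j)$-dimensional subspace $\mathcal G\subseteq\mathbb R^m$, independent of the points. Its intersection with $\mathbb R^n\times\{0\}$ has dimension $k$ almost surely, and its law is invariant under orthogonal maps of $\mathbb R^n$. We may therefore use this intersection as $\mathrm{col}(G)$. Let $V$ be the image of $\mathcal G$ under the Gram matrix of all $m$ points. Both properties follow. □

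Let $\psi(u)=\min(u^2,1)$. The next lemma limits the number of coordinate sets on which vectors of a low-dimensional space can concentrate. Its bound does not depend on $m$.

**Lemma II.6.** *Let $V\subseteq\mathbb R^m$ have dimension at most $d$. For a set $T$ of $j\ge1$ coordinates, put*
$$\Phi(T)=\sup\Big\{\prod_{i\in T}\psi(f_i):\ f\in V,\ \sum_{i\notin T}f_i^2\le j\Big\}.$$
*Then $\sum_{|T|=j}\Phi(T)\le\big(e^4(2+4d/j)\big)^j$.*

*Proof.* We use the Donsker–Varadhan inequality
$$\ln\mathbb E_\mu H\ge\mathbb E_{\mu'}\ln H-\mathrm{KL}(\mu'\|\mu),\qquad H\ge0, \tag{7}$$
and the fact that, for $a\ne0$ and any centered Gaussian $z$,
$$\mathbb E\ln\psi(a+z)\ge\ln\psi(a)-2. \tag{8}$$
Since $\psi(uv)\ge\psi(u)\psi(v)$, it suffices to check (8) for $a=1$. There it follows from $\Pr(|1+z|\le u)\le u$ for $0<u<1$. For $u\le\frac12$, this holds because every centered Gaussian density is below $\frac12$ outside $(-\frac12,\frac12)$. For $u>\frac12$, it holds because the event forces $z<0$.

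Write $V=\{(a_i^Tw)_{i\le m}:w\in\mathbb R^d\}$. For each $T$, choose any $w_T$ giving a feasible vector in the definition of $\Phi(T)$. Choose $\eta>0$ with $\eta\|w_T\|^2\le j/10$ for all $T$.

Define a law $\mu$ as follows. Draw a uniform subset $U\subseteq\{1,\dots,m\}$, set $S_U=\eta I+\sum_{i\in U}a_ia_i^T$, and draw $w\sim N(0,S_U^{-1})$. With $\theta=j/(2j+4d)$ and $\psi_i=\psi(a_i^Tw)$, let
$$H_T=\exp\Big(-\theta\sum_{i\le m}\psi_i\Big)\prod_{i\in T}\theta\psi_i .$$
Then $\sum_TH_T\le\prod_i(1+\theta\psi_i)e^{-\theta\psi_i}\le1$.

Fix $T$ and write $f_i=a_i^Tw_T$. We may assume $f_i\neq0$ on $T$. Under a second law $\mu'$, let $U$ be a uniform subset of $T^c$ and let $w\sim N(w_T,S_U^{-1})$. Then
$$\mathrm{KL}(\mu'\|\mu)=j\ln2+\tfrac12\mathbb E_{\mu'}w_T^TS_Uw_T\le j\ln2+0.3j\le j .$$
For $i\notin T$, let $\ell_i=a_i^TS_{U\setminus\{i\}}^{-1}a_i$. Then
$$\mathbb E_{\mu'}[\psi_i\mid U]\le f_i^2+\min(1,\ell_i)\le f_i^2+\frac{2\ell_i}{1+\ell_i}.$$
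The event $i\in U$ has probability $\frac12$ and is independent of $\ell_i$. On this event, the Sherman–Morrison formula gives $\ell_i/(1+\ell_i)=a_i^TS_U^{-1}a_i$. Bounding $\psi_i$ by one on $T$, we get
$$\mathbb E_{\mu'}\sum_{i\le m}\psi_i\le2j+4\,\mathbb E_{\mu'}\sum_{i\in U}a_i^TS_U^{-1}a_i\le2j+4d .$$
Now (7) and (8) give $\mathbb E_\mu H_T\ge\theta^je^{-4j}\prod_{i\in T}\psi(f_i)$. Sum over $T$ and take the supremum over the choices of $w_T$. □

Together, the two lemmas bound test error by training error, uniformly over the projected space.

**Theorem II.7.** *Fix a measurable function $h$ and $M>0$. There is a random variable $J$, determined by $X$ and $F$, with $\mathbb EJ\le k+2$, such that every $f\in F+\mathrm{span}(h)$ satisfies*
$$\mathbb E_x\min(f(x)^2,M^2)\le\frac{1500}n\Big(\sum_{i\le n}f(x_i)^2+M^2J\Big). \tag{9}$$

*Proof.* By scaling, assume $M=1$. For $j\ge k+1$, let $\Gamma_j$ be the supremum of $\mathbb E_x\psi(f(x))$ over all $f\in F+\mathrm{span}(h)$ with $\sum_{i\le n}f(x_i)^2\le j$.

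Take $V$ from Lemma II.5 and enlarge it by the vector $(h(x_i))_{i\le n+j}$. The enlarged space has the same symmetry, and its dimension is at most $k+j+1\le2j$. Let $\Phi$ refer to this space, and let $T_0=\{n+1,\dots,n+j\}$.

The test points are i.i.d. and independent of $(X,F)$. So each $f$ in the definition of $\Gamma_j$ satisfies
$$(\mathbb E_x\psi(f(x)))^j=\mathbb E\Big[\prod_{i\in T_0}\psi(f(x_i))\,\Big|\,X,F\Big]\le\mathbb E[\Phi(T_0)\mid X,F].$$
By permutation invariance and Lemma II.6,
$$\mathbb E\Gamma_j^j\le\binom{n+j}j^{-1}(10e^4)^j\le\Big(\frac{10e^4j}n\Big)^j .$$
Since $10e^5<1500$, Markov's inequality gives $\Pr(\Gamma_j>1500j/n)\le e^{-j}$.

Let $J\ge k+1$ be the least integer such that $\Gamma_j\le1500j/n$ for all $j\ge J$. Then
$$\mathbb EJ\le k+1+\sum_{i\ge k+1}\sum_{j\ge i}e^{-j}\le k+2 .$$
Given $f$, take $j=\max(J,\lceil\sum_if(x_i)^2\rceil)$. This is at most $J+\sum_if(x_i)^2$, which proves (9). □

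The factor $1500$ would spoil the constant $1/4$. The next lemma shows that we need to pay it only when the training error is far below its worst case. In all other cases the fitted model has bounded norm, although it is not regularized.

**Lemma II.8.** *Let $0<\eta<1$ and $k\ge C_\eta$. For any $X$ and $\beta$, let $\hat\beta=X^+PX\beta$ be the D²RP fit to the labels $X\beta$, viewed in $\mathbb R^p$. With expectations over $G$,*
$$\mathbb E\rho(\beta)\le\frac{\eta\,\tau_0\|\beta\|^2}k\qquad\text{or}\qquad\mathbb E\|\hat\beta\|^2\le C\eta^{-8}\|\beta\|^2 .$$

*Proof.* Scale so that $\|\beta\|=1$ and $\tau_0=k$. Then $\rho\le k$ on unit vectors. Put $q=\lceil\eta^2k/40\rceil$, $m=k+q$ and $\Theta=\sum_{l>m}\lambda_l^2$.

*Case 1: $\Theta\le\eta^4k/40$.* At least $k/2$ of the first $m$ eigenvalues are at most $2$. Each of these contributes at most $1-\eta^2/5$ to $\mathrm{df}(\eta)$. Hence
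$$\mathrm{df}(\eta)\le m-\frac{\eta^2k}{10}+\frac\Theta{\eta^2}\le k+1-\frac{\eta^2k}{20}.$$
For large $k$, this is at most $k_\delta$ with $\delta=k^{-2}$. Lemma II.2 gives $\mathbb E\rho(\beta)\le\eta/2+1/k\le\eta$.

*Case 2: $\Theta>\eta^4k/40$.* Work in the singular bases of $X$, keeping only nonzero eigenvalues. Let $g_l^T$ be the rows of $G$, and let $\hat\beta_j$ be the fit for $\beta=v_j$. For $j\ne j'$, the inner product
$$\hat\beta_j^T\hat\beta_{j'}=\sqrt{\lambda_j\lambda_{j'}}\,(PK^{-1}P)_{jj'}$$
changes sign when $g_j$ does, so it has mean zero. It therefore suffices to bound $\mathbb E\|\hat\beta_j\|^2$ for each $j$.

Choose $w$ with $KGw=\sqrt{\lambda_j}Pe_j$. The $l$-th coordinate of $\hat\beta_j$ is $\sqrt{\lambda_l}\,g_l^Tw$, and the $j$-th equals $P_{jj}\in[0,1]$. Define
$$A=\sum_{l\ne j}\lambda_l^2g_lg_l^T,\qquad N=\sum_{\lambda_l<1}\lambda_lg_lg_l^T .$$
Then $w^TAw\le\rho(v_j)$. Splitting the coordinates $l\neq j$ according to whether $\lambda_l\ge1$ gives
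$$\|\hat\beta_j\|^2\le1+\rho(v_j)+\rho(v_j)\,\|N\|_2\,\|A^{-1}\|_2. \tag{10}$$
We bound the three factors of the last term in $L^3$.

First, for large $k$, (6) with $r=0$ and $\delta=k^{-3}$ gives $\Pr(\rho(v_j)>1)\le k^{-3}$. Thus $\mathbb E\rho(v_j)^3\le2$.

Second, for fixed $D$ we have $\mathbb E\|DG\|_2\le\|D\|+\sqrt k\|D\|_2$ [7, Proposition 10.1]. So $\|N\|_2^{1/2}$ has mean at most $2\sqrt k$. It is $1$-Lipschitz in $G$, and Gaussian concentration bounds the $L^3$ norm of $\|N\|_2$ by $Ck$.

Third, divide the indices $l\ne j$ into consecutive blocks of size $m$. Whenever $\lambda_{bm+1}>0$, block $b$ is complete and its eigenvalues are at least $\lambda_{bm+1}$. Let $s_b$ be the least singular value of its $m\times k$ Gaussian matrix. Then
$$\lambda_{\min}(A)\ge\sum_{b\ge1}\lambda_{bm+1}^2s_b^2,\qquad\sum_{b\ge1}\lambda_{bm+1}^2\ge\Theta/m .$$
By [7, Proposition 10.4], $\Pr\big(s_b^{-1}\ge ue\sqrt m/(q+1)\big)\le u^{-q}$ for $u\ge1$ and $q\ge4$. Once $q\ge7$, the $L^3$ norm of $s_b^{-2}$ is therefore at most $Cm/q^2$. By convexity of $u\mapsto1/u$, the $L^3$ norm of $\|A^{-1}\|_2$ is at most $Cm^2/(q^2\Theta)\le C\eta^{-8}/k$.

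Hölder's inequality applied to (10) completes the proof. □

### D. Expected Excess Risk in the Projected Space

Let the pairs $(x_i,y_i)$ be i.i.d. copies of $(x,y)$, and let $f_*(x)=\mathbb E[y\mid x]$. We assume only that
$$\mathbb E\|x\|^2<\infty,\qquad|f_*(x)|\le B,\qquad\mathrm{Var}(y\mid x)\le\nu^2 .$$
As in [2], predictions are clipped: $\hat f(x)$ is the point of $[-B,B]$ nearest to $x^TR\tilde\beta_*$. The expected excess risk is
$$\mathcal E=\mathbb E(\hat f(x)-y)^2-\mathbb E(f_*(x)-y)^2=\mathbb E(\hat f(x)-f_*(x))^2 .$$
Let $\Sigma=\mathbb Exx^T$, $\bar\tau_r=\sum_{j>r}\lambda_j(\Sigma)$ and $a(\beta)=\mathbb E(f_*(x)-x^T\beta)^2$. Our second main result is the following.

**Theorem II.9.** *(a) For every $\beta\in\mathbb R^p$ and $0\le r\le k-5$,*
$$\mathcal E\le C\Big(\frac{\|\beta\|^2\bar\tau_r}{k-r-4}+a(\beta)+\frac{(B^2+\nu^2)k}n\Big).$$
*(b) For every $\beta\in\mathbb R^p$, $\varepsilon>0$ and $k\ge C_\varepsilon$,*
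$$\mathcal E\le(1+\varepsilon)\frac{\|\beta\|^2\,\mathrm{tr}\,\Sigma}{4k}+C_\varepsilon\Big(a(\beta)+\frac{(B^2+\nu^2)k}n\Big).$$
*(c) For every label-free method and every $n$, there is a noiseless problem $y=x^T\beta$ with $\|\beta\|=\mathrm{tr}\,\Sigma=B=1$ on which $\mathcal E\ge1/(4k)$.*

*Proof.* Put $M=2B$. Since $\mathcal E\le M^2$, we may assume $k\le n$ in (a) and (b). For a random function $f$, let
$$\|f\|_M=\big(\mathbb E\min(f(x)^2,M^2)\big)^{1/2},$$
with the expectation over all randomness. This quantity satisfies the triangle inequality.

Let $\mathcal P$ map training values to their least square fit in $F$. A member of $F$ that vanishes on the training points is zero, so $\mathcal P$ is well defined and linear. With $\xi_i=y_i-f_*(x_i)$,
$$\sqrt{\mathcal E}\le\|f_*-\mathcal Pf_*\|_M+\|\mathcal P\xi\|_M. \tag{11}$$

*The noise term.* Let $\ell(x)=\sup\{f(x)^2:f\in F,\ \sum_{i\le n}f(x_i)^2\le1\}$. Expanding in an empirically orthonormal basis of $F$ gives $\mathbb E[(\mathcal P\xi)(x)^2\mid X,G,x]\le\nu^2\ell(x)$.

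Apply Lemma II.5 with $j=1$ and $x_{n+1}=x$, and let $Q$ project onto $V$. Then $\ell/(1+\ell)\le Q_{n+1,n+1}$, and by symmetry the right side has mean at most $(k+1)/(n+1)$. Since $\min(\nu^2\ell,M^2)\le(\nu^2+M^2)\ell/(1+\ell)$,
$$\|\mathcal P\xi\|_M^2\le(\nu^2+M^2)\frac{k+1}{n+1}. \tag{12}$$

*Part (a).* For a fixed function $h$ with training values $h(X)$, Theorem II.7 gives
$$\|h-\mathcal Ph\|_M^2\le\frac{1500}n\Big(\mathbb E\|(I-P)h(X)\|^2+M^2(k+2)\Big). \tag{13}$$
For $h=f_*$, the expectation on the right is at most $2na(\beta)+2\mathbb E\rho(\beta)$. Projecting the instances onto the top $r$ eigenvectors of $\Sigma$ shows that $\mathbb E\tau_r\le n\bar\tau_r$. Now (5), (11) and (12) prove (a).

*Part (b).* The case $\beta=0$ follows from (a), so assume $\beta\ne0$. Fix $\eta\in(0,1)$, let $k\ge C_\eta$, and put $\omega=\|\beta\|^2\mathrm{tr}\,\Sigma/k$. Identify vectors with linear functions. Then
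$$f_*-\mathcal Pf_*=(h-\mathcal Ph)+u,\qquad h=f_*-\beta,\quad u=\beta-\hat\beta .$$
By (13), $\|h-\mathcal Ph\|_M^2\le C(a(\beta)+M^2k/n)$. Note also that $\|Xu\|^2=\rho(\beta)$.

Let $\mathcal A$ be the event, determined by $X$, that the first alternative of Lemma II.8 holds. Multiplying (9) by its indicator gives
$$\|1_{\mathcal A}u\|_M^2\le C(\eta\omega+M^2k/n). \tag{14}$$
On the complement, the same lemma gives $\mathbb E[1_{\mathcal A^c}\|u\|^2]\le C_\eta\|\beta\|^2$.

For $v\in\mathbb R^p$, let $L(v)$ and $L_n(v)$ be the population and sample means of $\min((x^Tv)^2,M^2)$. For $0\le z\le1$ we have $e^{-\eta z}\le1-\eta z/(1+\eta)$. So each fixed $v$ satisfies
$$\mathbb E\exp\Big[\frac{\eta n}{M^2}\Big(\frac{L(v)}{1+\eta}-L_n(v)\Big)\Big]\le1 .$$
Let $e^Z$ be the average of this exponential over $v\sim N(0,s^2I)$, where $s=\eta\|\beta\|/\sqrt k$. Then $\mathbb EZ_+\le\mathbb Ee^Z\le1$. Apply (7) with $\mu'=N(u,s^2I)$. For an independent standard Gaussian vector $g$,
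$$\mathbb E_gL(u+sg)\le(1+\eta)\Big[\mathbb E_gL_n(u+sg)+\frac{M^2}{\eta n}\Big(\frac{\|u\|^2}{2s^2}+Z_+\Big)\Big].$$
Multiply by $1_{\mathcal A^c}$ and take expectations. The perturbation $s\,x^Tg$ has second moment $s^2\mathrm{tr}\,\Sigma=\eta^2\omega$ at both training and test points. Minkowski's inequality on each side yields
$$\|1_{\mathcal A^c}u\|_M\le\eta\sqrt\omega+\sqrt{1+\eta}\Big(\sqrt{\mathbb E\rho(\beta)/n}+\eta\sqrt\omega+C_\eta M\sqrt{k/n}\Big). \tag{15}$$
By (5), $\mathbb E\rho(\beta)/n\le k\omega/(4(k-4))\le(1+\eta)\omega/4$. Combining (11), (12), (14) and (15) with the bound for $h$, we obtain
$$\sqrt{\mathcal E}\le\Big(\frac12+C\sqrt\eta\Big)\sqrt\omega+C_\eta\sqrt{a(\beta)+(B^2+\nu^2)k/n}.$$
Square this using $(b+c)^2\le(1+\eta)b^2+(1+1/\eta)c^2$, and choose $\eta$ small in terms of $\varepsilon$.

*Part (c).* Let $x$ be uniform on $e_1,\dots,e_{2k}\in\mathbb R^{2k}$, and let $\beta=e_j$. Let $Q$ project onto $\mathrm{col}(R)$. Its law does not depend on $j$.

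We claim that the clipped version of any $f\in\mathrm{col}(R)$ has squared distance at least $1-Q_{jj}$ from $e_j$. If $f_j\le0$, or if $|f_i|>1$ for some $i\ne j$, the squared distance is at least one. Otherwise, $f/\max(1,f_j)$ lies in $\mathrm{col}(R)$ and is at least as close to $e_j$ as the clipped vector.

Hence $\mathcal E\ge(1-\mathbb EQ_{jj})/(2k)$. Since $\mathrm{tr}\,Q\le k$, the average over $j$ is at least $1/(4k)$. □

Parts (b) and (c) identify $1/4$ as the optimal constant when $k\to\infty$ and $k^2/n\to0$.

The theorem also answers the question in [1] of whether exponential decay survives on new data. By (c), it cannot hold uniformly over distributions. By (a), it does hold when the spectrum decays exponentially: if $f_*$ is linear and $\lambda_j(\Sigma)=O(e^{-cj})$, then $r=k-5$ gives $\mathcal E=O(e^{-ck}+k/n)$.

### E. Comparison with Earlier Analyses

*Empirical risk.* The proof of [1, Theorem II.3] bounds the unsquared excess risk by $(1+\varepsilon)\|\beta_*\|\sqrt{\tau_r/n}$, for $k$ of order $r/\varepsilon$. At the same confidence, (6) divides this by at least $2\sqrt{k_{0.1}-r}$, which is of order $\sqrt k$ for $r\le k/2$ and large $k$. The method of Xu et al. [4] with a Gaussian sketch spans the same subspace, so our results cover its least square fit too.

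For $k=2r$, Lacotte and Pilanci [5, Lemma 1], following [7], give a spectral bound that implies
$$n\Delta\le26^2\|\beta_*\|^2\big(\sqrt{\lambda_{r+1}}+\sqrt{\tau_r/r}\big)^2$$
with high probability. The order $1/k$ was therefore available. What is new is the optimal constant, valid for every spectrum and with only additive oversampling.

Epperly and Webber [10] determine the minimax Frobenius error of the randomized SVD over sketching distributions. Bounding $\rho(\beta_*)$ by that error loses a factor of about $4k$ against (5) when $k-r$ is large and the rank is much larger than $k$. Our minimax statement concerns prediction, and its competitors are all label-free projections.

Dereziński et al. [11] approximate $\mathbb E(I-P)$ by a ridge resolvent when $k$ is a constant factor below the stable rank. In that regime, their formula combined with (1) and (2) would give the case $r=0$ of (5) asymptotically. Inequality (3) is a one-sided version without that restriction.

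*Expected risk.* Maillard and Munos [2] treat oblivious projections, with logarithmic factors. Mourtada et al. [12] remove the logarithm for clipped least squares on a fixed linear space. Lin and Cevher [6] obtain optimal rates on the sketched row space for regularized algorithms and bounded instances. Theorem II.9 handles this data-dependent space with no regularizer and with unbounded instances, and it identifies the leading constant.

*Borrowed ideas.* Expressing the ridge parameter through the error of a smaller sketch follows Dereziński and Rebrova [13]. The removal of the top $r$ eigenvalues parallels the worst-case reduction in [10]. Lemma II.2 is in the spirit of the Gaussian comparison analysis in [14]. The averaging in Theorem II.4 is classical for randomized approximation of operators [15].

In Section II-C, bounding moments by adding test points is a device from sample compression [16], and the half-sample leverage estimate is due to Cohen et al. [17]. Gaussian perturbation with (7) is standard in PAC-Bayesian analysis [18]. To our knowledge, the recursion behind (4), the coupling in Lemma II.5 and the dichotomy in Lemma II.8 are new.

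## III. Two Further Applications

### A. Kernel Regression

Apply D²RP to features $\phi(x)$ in a separable Hilbert space. The projected design is $KW^T$, where $K$ is the kernel matrix. This is the Gaussian kernel sketch of [19] with zero ridge penalty. It differs from the kernel variant in [1], which runs D²RP on the rows of $K$.

The proofs of Theorem II.3 and Theorem II.9(a) use only Gram matrices and the eigenvectors of $\Sigma$, so they apply unchanged. Suppose that $f_*$ is bounded and lies in the kernel's function space, and that $\lambda_j(\Sigma)=O(j^{-\alpha})$ with $\alpha>1$. Taking $r=\lfloor k/2\rfloor$ gives $\mathcal E=O(k^{-\alpha}+k/n)$. For $k\asymp n^{1/(\alpha+1)}$ this is the usual rate $O(n^{-\alpha/(\alpha+1)})$, attained without a ridge penalty or logarithmic oversampling.

### B. Ensemble Regression

Average the predictions of $m$ independent D²RP models, and let $\Delta_m$ be the resulting empirical excess risk under squared loss.

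**Corollary III.1.** *For $0\le r\le k-5$,*
$$\mathbb E\Delta_m\le\Big(\frac1m+\frac{3\sqrt3}8\cdot\frac{m-1}m\Big)\frac{\|\beta_*\|^2\|X-X_r\|^2}{4n(k-r-4)} .$$

*Proof.* We may assume $\tau_r>0$. By independence,
$$n\mathbb E\Delta_m=\frac1m\mathbb E\rho(\beta_*)+\frac{m-1}m\|\mathbb E(I-P)X\beta_*\|^2 .$$
Sign symmetry of the rows of $G$ makes $\mathbb E(I-P)$ diagonal in an eigenbasis of $K$. By Lemma II.1, its entries are at most $t^2/(\lambda_j^2+t^2)$, with $t=\tau_r/(2(k-r-4))$. Now use (5) and $\max_{\lambda\ge0}\lambda t^4/(\lambda^2+t^2)^2=3\sqrt3\,t/16$. □

## IV. Conclusion and Future Work

Up to four extra dimensions, D²RP has the best worst-case empirical excess risk of any label-free projection. Its optimal constant $1/4$ carries over to the expected excess risk, with only a second moment required of the instances.

Several refinements remain open. We have not closed the gap of four dimensions. Out of sample, we obtain the sharp constant only for $r=0$, and the constants multiplying the other terms are large. It would also be useful to know whether sparse or structured sketches share these guarantees.
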